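# The matrix–vector complexity of large nonlinear eigenproblems

Claude

*Autonomous unpublished manuscript*

**Abstract.** Some nonlinear eigenvalue problems are accessible only through expensive products $(\lambda,v)\mapsto M(\lambda)v$. We determine how many products are needed in high dimension, when linear systems can be solved at one shift and adjoints are unavailable. Let $M$ be an analytic $n\times n$ matrix function on a bounded domain. Assume that it has at most $p$ eigenvalues there, lying in a given compact set and in separated clusters of size at most $\nu$. Assume also that $M$ and its inverse, with the poles removed, obey given bounds independent of $n$. We show that, from a random start, $(\nu/\gamma+o(1))\log(\sqrt n/\varepsilon)$ products give an invariant pair for all these eigenvalues to accuracy $\varepsilon$. Here $\gamma$ is the minimum, over the compact set, of the Green function with pole at the shift. Jordan chains and shared eigenvectors are allowed, and the products need only $O(\log(n/\varepsilon))$ correct digits. If $n$ is at least a constant times $\log^2(\sqrt n/\varepsilon)$, $\varepsilon$ is small, and the given bounds admit normal linear problems, no randomized algorithm has a smaller leading constant. In this regime nonlinear and linear eigenproblems have the same complexity.

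## 1. Introduction

This paper concerns the nonlinear eigenvalue problem (NEP)
$$M(\lambda)v=0,\qquad v\ne0,$$
where $M:\Omega\to\mathbb C^{n\times n}$ is analytic and $n$ is large. We have a routine that returns $M(\lambda)v$, and a factorization of $M(\sigma)$ at one shift $\sigma$. We have no derivatives, no adjoints, and no expression of $M$ as a short sum of matrices times scalar functions.

Jarlebring [14] studied this setting, motivated by time-periodic delay equations in which each product requires the solution of a differential equation. He developed a structured Broyden method with one product per step, and combined it with deflation of invariant pairs [10, 17]. Its convergence theory is local, and its structured form requires linearly independent eigenvectors. Moreover, the classical rate for Broyden's method is $2n$-step quadratic [12], which says nothing about runs of fewer than $n$ steps. This leaves open whether all wanted eigenvalues can be found reliably with few products, and what the nonlinearity costs.

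Other methods use more access to $M$; see the survey [13]. Infinite Arnoldi [16] and infinite GMRES [15] need one factorization, but their $k$th step involves about $k$ derivatives of $M$. Contour methods [1, 2] and their iterative versions [5, 11] solve linear systems at many points, which can in turn be done with infinite GMRES [19]. Kressner, Liu, Roman, Shao and Shao [18] recently proved local linear convergence of one such iteration, for simple eigenvalues with independent eigenvectors and with solves at all quadrature nodes.

For linear problems there is a theory of matrix–vector complexity. It includes lower bounds for principal component analysis [22] and for linear systems [7, 9]. Chen, Epperly, Mahoney, Meyer and Urschel [7] express the transpose-free complexity of normal linear systems through a Green function, up to constant factors. We know of no corresponding result for large NEPs.

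We prove such a result, with the sharp constant. Under the assumptions on eigenvalues and norms stated in Section 2,
$$\Big(\frac{\nu}{\gamma}+o(1)\Big)\log\frac{\sqrt n}{\varepsilon}\tag{1.1}$$
products suffice. In high dimension this many are necessary already for normal linear problems. For example, let $\Omega$ be a disc of radius $R$ about $\sigma$, and let its eigenvalues be simple, separated and within distance $r$ of $\sigma$. Then *all* of them converge together, at essentially the factor $r/R$ per product. For general $\Omega$ the eigenvalues may lie outside the disc in which the Taylor series of $M$ at $\sigma$ converges.

The basic tool is a recurrence that obtains each Taylor coefficient of $M(\lambda)^{-1}f(\lambda)$ from a single product (Section 3). Long runs of this recurrence are unstable. In Section 4 we use runs of fixed length, first to reduce the global search to a linear eigenproblem and then to refine an invariant pair. Sections 5 and 6 prove the upper and lower bounds, and Section 7 returns to delay equations.

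## 2. Background and main result

### 2.1. The problem class

After replacing $M(\lambda)$ by $M(\sigma)^{-1}M(\sigma+\lambda)$, we have $\sigma=0$ and $M(0)=I$. A *product* thus consists of one call to the original routine and one solve with the stored factorization. It has *accuracy* $u$ if the returned vector is within $u\|v\|$ of $M(\lambda)v$. The errors may be adversarial. Only products are counted, and all other arithmetic is exact. Norms are Euclidean or spectral.

Fix the following *class data*: a bounded domain $\Omega\ni0$, a nonempty compact set $E\subset\Omega\setminus\{0\}$, integers $1\le\nu\le p$, a number $s>0$, and a continuous function $\kappa:\Omega\to[1,\infty)$. Let $\mathcal M_n$ consist of the analytic $M:\Omega\to\mathbb C^{n\times n}$ with $M(0)=I$ such that:

- **(A1)** $\det M$ has $q$ zeros in $\Omega$, counted with multiplicity, where $1\le q\le p$. They all lie in $E$. We write $\chi$ for the monic polynomial with these zeros.
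- **(A2)** Every open disc of radius $s$ contains at most $\nu$ of them.
- **(A3)** $\|M(\lambda)\|\le\kappa(\lambda)$ and $\|\chi(\lambda)M(\lambda)^{-1}\|\le\kappa(\lambda)$ on $\Omega$.

For $\nu=p$, condition (A2) is void. Any single problem satisfies (A3) for some $\kappa$; the condition makes the estimates uniform in $n$. An algorithm knows the class data, but not $q$ or $\chi$.

Following [17], we represent the eigenvalues and Jordan chains by an invariant pair. Call $(X,S)\in\mathbb C^{n\times q}\times\mathbb C^{q\times q}$ a *normalized complete pair* if $\det(\lambda I-S)=\chi(\lambda)$, the function $M(\lambda)X(\lambda I-S)^{-1}$ is analytic in $\Omega$, and
$$\mathcal O(X,S)=\begin{bmatrix}X\\XS\\\vdots\\XS^{p-1}\end{bmatrix}$$
has orthonormal columns. There is no restriction on the minimality index. An *$\varepsilon$-solution* is a pair $(\tilde X,\tilde S)$ with $\|\tilde X-X\|+\|\tilde S-S\|\le\varepsilon$ for some normalized complete pair.

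Let $g$ be the Green function of $\Omega$ with pole at $0$, and put
$$\gamma=\min_E g>0,\qquad L=\log(\sqrt n/\varepsilon).$$

**Theorem 2.1 (Matrix–vector complexity).**

(a) *For all $\delta,\beta\in(0,1)$ there is a constant $C$, depending only on $\delta,\beta$ and the class data, with the following property. For all $n\ge1$, $\varepsilon\in(0,1)$ and $M\in\mathcal M_n$, Algorithm 2 returns an $\varepsilon$-solution with probability at least $1-\beta$, using at most*
$$(\nu/\gamma+\delta)L+C$$
*products of accuracy $u\le C^{-1}\min(\varepsilon^{1+\delta},n^{-C})$.*

(b) *There is a constant $C$, depending only on $\Omega,E,p,\nu$, with the following property. Suppose that $\kappa(\lambda)\ge C/\operatorname{dist}(\lambda,\partial\Omega)$, $\varepsilon\le1/C$, $L\ge C$ and $n\ge CL^2$. For every randomized adaptive algorithm using at most*
$$(\nu/\gamma)L-C\log L$$
*exact products, there is a problem $M(\lambda)=I-\lambda A$ in $\mathcal M_n$, with $A$ normal, on which it returns an $\varepsilon$-solution with probability at most $C/L$.*

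Thus, under the hypotheses of (b) and for any fixed success probability in $(0,1)$, the optimal number of products is (1.1) as $L\to\infty$.

**Example 2.2 (Stagnation of Broyden's method).** Let $Z$ be the cyclic shift of size $n-1\ge2$. Write $Z=e^H$, with $H$ skew-Hermitian and with spectrum in $i[\pi,3\pi)$, and put
$$M(\lambda)=\operatorname{diag}(1-2\lambda,\ e^{2\lambda H}).$$
This problem belongs to the class with $\Omega$ the unit disc, $E=\{1/2\}$, $p=\nu=1$ and $\kappa=2e^{6\pi}$. By Theorem 2.1, about $\log_2(\sqrt n/\varepsilon)$ products suffice.

Apply the undamped good Broyden method to $M(\lambda)v=0$, $e_1^Hv=1$. Start at $\lambda_1=0$ and $v_1=(1,y_1)$, where $y_1=-tH^{-1}e_1$, with the exact Jacobian $J_1$. The first step gives $\lambda_2=1/2$ and $y_2=te_1$. Each later step lies in $J_1^{-1}$ times the span of the residuals $(0,Zy_j,0)$, $j\ge2$, and $J_1$ fixes these vectors. Hence $\lambda_k=1/2$ and $y_k\in te_1+\operatorname{span}(e_2,\dots,e_{k-1})$ for $2\le k\le n$, as long as the iteration is defined. However small $t\neq0$ is, the eigenvector error exceeds its initial value for $n-1$ steps.

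### 2.2. Contours and moments

Fix $0<\gamma_1<\gamma$. The Green functions of an exhaustion of $\Omega$ converge locally uniformly to $g$ away from $0$ [21, §4.4]. We can therefore choose smoothly bounded domains $0\in\Omega_1\Subset\Omega_2\Subset\Omega$ and an open set $V$, with $E\subset V\Subset\Omega_1\setminus\{0\}$, such that the Green function $g_1$ of $\Omega_1$ exceeds $\gamma_1$ on $\overline V$.

A polygonal cycle *surrounds* a compact set $K$ in an open set $W$ if it lies in $W\setminus K$ and has winding number one on $K$ and zero outside $W$. Choose pairwise disjoint cycles $\Gamma_0,\dots,\Gamma_p$ surrounding $E$ in $V$, and write
$$\langle F\rangle=\frac1{2\pi i}\oint_{\Gamma_0}F(z)\,dz.$$

The algorithm has three parameters $d,\ell,h$. Until the end of Section 5, constants $C,c>0$ and those in $O(\cdot)$ depend only on the class data, $\delta,\beta$ and the chosen domains and cycles. Constants $C'$ may also depend on $d,\ell,h$. None depends on $n$, $\varepsilon$ or $M$. We put
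$$\theta=e^{-\gamma_1d}.$$

**Lemma 2.3 (Uniform Keldysh representation).** *There are a normalized complete pair $(X_*,S_*)$ and a matrix $Y$, all of norm at most $C$, with the following property. Put $\mathcal C(F)=\langle(zI-S_*)^{-1}YF\rangle$. For a scalar function $w$ and a matrix function $F$, both analytic in $V$,*
$$\langle wM^{-1}F\rangle=X_*w(S_*)\,\mathcal C(F).\tag{2.1}$$
*Moreover, $\mathcal C(U)=I$ for $U(\lambda)=M(\lambda)X_*(\lambda I-S_*)^{-1}$.*

*Proof.* Keldysh's theorem [2, 13] states that $M(\lambda)^{-1}-X_*(\lambda I-S_*)^{-1}Y$ is analytic in $\Omega$ for some $Y$, when $X_*$ consists of canonical systems of Jordan chains and $S_*$ is the associated Jordan matrix. The chain relations say that $U$ is analytic. The eigenvectors in $X_*$ belonging to any one eigenvalue are independent, so $\mathcal O=\mathcal O(X_*,S_*)$ has full column rank. A similarity transformation makes its columns orthonormal.

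By Cayley–Hamilton, $X_*S_*^p$ is a combination of the blocks of $\mathcal O$ with bounded coefficients. Hence $\|S_*\|=\|\mathcal OS_*\|\le C$. The blocks of $\mathcal OY$ are $\langle z^jM^{-1}\rangle$, so $\|Y\|\le C$ by (A3).

Formula (2.1) follows because $(w(z)I-w(S_*))(zI-S_*)^{-1}$ is analytic in $V$. Taking $F=U$ and $w=z^j$ gives $\mathcal O=\mathcal O\,\mathcal C(U)$. ∎

By the adjugate formula, the resolvent of $S_*$ is uniformly bounded at any fixed distance from $E$.

For $B_*\in\mathbb C^{q\times\nu}$ let $\mathcal K(B_*)=[B_*,S_*B_*,\dots,S_*^{p-1}B_*]$. Call $B_*$ *$b$-admissible* if $\|B_*\|\le b$ and $\sigma_q(\mathcal K(B_*))\ge1/b$. Call $m_0,\dots,m_{2p-1}\in\mathbb C^{n\times\nu}$ *$\eta$-accurate moments for $B_*$* if
$$\|m_j-X_*S_*^jB_*\|\le\eta\qquad(0\le j<2p).$$

We recover a pair from moments by the usual block Hankel construction [1, 2]. Form $H_0=(m_{i+j})_{i,j=0}^{p-1}$ and $H_1=(m_{i+j+1})_{i,j=0}^{p-1}$. Let $U_0\Sigma V_0^H$ be the singular value decomposition of $H_0$, truncated at $1/(2b)$. Let $X$ be the first block row of $U_0$, let $S=U_0^HH_1V_0\Sigma^{-1}$, and let $B$ be the first block column of $U_0^HH_0$.

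**Lemma 2.4 (Extraction).** *For each $b$ there is $C_b$ such that the following holds. If the moments are $\eta$-accurate for a $b$-admissible $B_*$ and $\eta\le1/C_b$, then $S$ is $q\times q$ and, for some unitary $Z$,*
$$\|X-X_*Z\|+\|S-Z^HS_*Z\|+\|B-Z^HB_*\|\le C_b\eta.$$

*Proof.* Here $O(\cdot)$ may depend on $b$. With $\mathcal K=\mathcal K(B_*)$ we have $H_0=\mathcal O\mathcal K+O(\eta)$ and $H_1=\mathcal OS_*\mathcal K+O(\eta)$. Thus exactly $q$ singular values are retained. Put $Z_0=\mathcal KV_0\Sigma^{-1}$. Then $U_0=H_0V_0\Sigma^{-1}=\mathcal OZ_0+O(\eta)$, so $Z_0^HZ_0=I+O(\eta)$. Hence $Z_0$ is within $O(\eta)$ of a unitary matrix $Z$. Substitution in the definitions of $X,S,B$ gives the claim. ∎

## 3. One product per Taylor coefficient

### 3.1. A derivative-free recurrence

Let $f$ be a known analytic vector function, and let $x=M^{-1}f$. With $N(\lambda)=(I-M(\lambda))/\lambda$ we have $x=f+\lambda Nx$. The Taylor coefficients at $0$ therefore satisfy
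$$x_0=f_0,\qquad x_{k+1}=f_{k+1}+\sum_{j=0}^kN_{k-j}x_j.\tag{3.1}$$

Direct evaluation of $d$ coefficients takes on the order of $d^2$ multiplications, and online convolution [24] reduces this to $O(d\log d)$. For a sharp constant we need one product per coefficient. To achieve this we replace the monomials by a Newton basis with nodes near $0$. Adding a term to a Newton series does not change its values at the earlier nodes, so all earlier products remain valid. Newton bases are used in rational Krylov methods for NEPs [23]. Saving multiplications by perturbing a triangular Toeplitz structure is an idea from approximate bilinear algorithms [3].

**Algorithm 1 (Approximate Taylor coefficients).** The input is $f_0,\dots,f_{d-1}$ and $h>0$. Put $\mu_k=(k+1)h$, $\omega_j(\lambda)=\prod_{i<j}(\lambda-\mu_i)$ and $\tilde x_0=f_0$. For $k=0,\dots,d-2$ compute:

1. $v_k=\sum_{j\le k}\omega_j(\mu_k)\tilde x_j$;
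2. $y_k=(v_k-M(\mu_k)v_k)/\mu_k$;
3. $\tilde x_{k+1}=f_{k+1}+y[\mu_0,\dots,\mu_k]$, where the last term is the divided difference of the data $(\mu_i,y_i)$.

**Lemma 3.1 (Accuracy of the recurrence).** *Fix $d$, and let $f$ be analytic with $\|f\|\le\varphi$ on $\Omega_2$. There is $C_d$, independent of $h$, $n$, $M$ and $f$, such that for $h\le1/C_d$ and $u\le h^d$,*
$$\|\tilde x_k-x_k\|\le C_dh\varphi\qquad(k<d).$$
*With exact products the output is linear in $f$. Product errors change it by at most $C'u\varphi$.*

*Proof.* Put $P_k(\lambda)=\sum_{j\le k}\omega_j(\lambda)\tilde x_j$. Since $\omega_j(\mu_i)=0$ for $j>i$, we have $v_i=P_k(\mu_i)$ for every $i\le k$. Thus $y_i=N(\mu_i)P_k(\mu_i)+e_i$, with $\|e_i\|\le u\|v_i\|/h$.

The contour formula for divided differences, on a fixed small circle about $0$, gives
$$(\omega_jN)[\mu_0,\dots,\mu_k]=\frac1{2\pi i}\oint\frac{N(z)\,dz}{(z-\mu_j)\cdots(z-\mu_k)}=N[\mu_j,\dots,\mu_k].$$
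It also shows that this matrix is $N_{k-j}+O_d(h)$. Consequently,
$$\tilde x_{k+1}=f_{k+1}+\sum_{j\le k}N[\mu_j,\dots,\mu_k]\tilde x_j+e[\mu_0,\dots,\mu_k].\tag{3.2}$$
The absolute values of the weights in the last divided difference sum to $2^k/(k!h^k)\le2h^{-k}$. That term is therefore $O_d(uh^{1-d}\max_{j\le k}\|\tilde x_j\|)$.

Induction on $k$ first gives $\|\tilde x_k\|=O_d(\varphi)$, and then, after subtracting (3.1), the error bound. The last two assertions follow by comparing (3.2) with the same recurrence for $e=0$. ∎

### 3.2. Continuation to the eigenvalues

We next continue $x$ from $0$ to a neighborhood of $E$, without knowing its poles. The construction is a least-squares Padé approximation (compare [4]) in which Taylor truncation is replaced by a projection adapted to the domain.

Let $A^2$ be the Bergman space of square integrable analytic functions on $\Omega_2$. Let $\Pi$ be the orthogonal projector onto the orthogonal complement of the functions that vanish to order $d$ at $0$. It acts componentwise on vector functions. The function $\Pi F$ depends only on the first $d$ Taylor coefficients of $F$, and it has the same first $d$ coefficients.

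Given $\tilde x=\sum_{k<d}\tilde x_k\lambda^k$, choose a polynomial $a$ that minimizes $\|\Pi(a\tilde x)\|_{A^2}$ among polynomials of degree at most $p$ with unit coefficient vector. This is a Hermitian eigenproblem of size $p+1$. Put
$$\hat x=\Pi(a\tilde x)/a,$$
and select the cycle $\Gamma_i$ farthest from the zeros of $a$.

**Lemma 3.2 (Continuation).** *There are constants $K,C$, depending only on $p,\gamma_1,E$ and the chosen domains and cycles, with the following property. Let $x$ be any vector function such that $\chi x$ is analytic with $\|\chi x\|\le\varphi$ on $\Omega_2$, for some monic $\chi$ of degree at most $p$ with zeros in $E$. If $\|\tilde x_k-x_k\|\le K^{-d}\varphi$ for $k<d$, then*
$$\max_{\Gamma_i}\|\hat x-x\|\le Ce^{-\gamma_1d}\varphi.$$

*Proof.* Let $x^{(d)}=\sum_{k<d}x_k\lambda^k$. Choose $K$ so that the hypothesis implies $\|\tilde x-x^{(d)}\|\le\theta\varphi$ on $\Omega_2$. Since $\Pi(\chi x^{(d)})=\Pi(\chi x)$, the normalized polynomial $\chi$ gives a value at most $C\varphi$ in the minimization. Hence $H=\Pi(ax^{(d)})$ satisfies
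$$\|H\|_{A^2}\le C\varphi,\qquad\|H-\Pi(a\tilde x)\|_{A^2}\le C\theta\varphi.$$

Point evaluations on $\overline\Omega_1$ are uniformly bounded on $A^2$. Thus $F=\chi H-a\,\chi x$ is analytic, is bounded by $C\varphi$ on $\overline\Omega_1$, and vanishes to order $d$ at $0$. The maximum principle for $\log\|F\|+dg_1$ gives $\|F\|\le C\theta\varphi$ on $V$.

There are $p+1$ disjoint cycles and at most $p$ zeros of $a$. The selected cycle is therefore at distance at least $c$ from all of them. On this cycle $|z-\zeta|\ge c(1+|\zeta|)$ for each zero $\zeta$, so the normalization of $a$ gives $|a|\ge c$. Also $|\chi|\ge c$ there. The result follows from
$$\hat x-x=\frac{\Pi(a\tilde x)-H}{a}+\frac F{a\chi}.\qquad∎$$

For $h$ small in terms of $d$, the two lemmas compute $M^{-1}f$ on one of the cycles, with error $C\theta\sup_{\Omega_2}\|f\|$, from $d-1$ products.

## 4. Starting values and restarting

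### 4.1. Reduction to a linear eigenproblem

A random vector has a relative component of order $n^{-1/2}$ in the wanted directions. For fixed $d$ and large $n$, the error in Lemma 3.2 would overwhelm it. We therefore amplify this component with a fixed *linear* operator.

Let $\Gamma'$ surround $\overline\Omega_1$ in $\Omega_2$, and let $\Gamma''$ surround $\overline\Omega_2$ in $\Omega$. Approximate $\frac1{2\pi i}\oint_{\Gamma''}F$ by a Riemann sum $\sum_{i=1}^\ell\alpha_i^2F(z_i)$ of mesh $O(1/\ell)$. The $\alpha_i$ are complex and $\sum|\alpha_i|^2\le C$. Define a block column $\mathcal X$ and block rows $\mathcal Y,\mathcal Q_j$ by their $i$th blocks:
$$\mathcal X_i=\alpha_iX_*(z_iI-S_*)^{-1},\qquad \mathcal Y_i=\alpha_i(z_iI-S_*)^{-1}YM(z_i),\qquad(\mathcal Q_j)_i=\alpha_iz_i^jI.$$
Only the $\mathcal Q_j$ are known to the algorithm. For $j<2p$ all these matrices have norm at most $C$, and
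$$\mathcal Y\mathcal X=I+O(1/\ell),\qquad\mathcal Q_j\mathcal X=X_*S_*^j+O(1/\ell).\tag{4.1}$$
Indeed, the left sides are Riemann sums for $\mathcal C(U)$ and $\langle z^jX_*(zI-S_*)^{-1}\rangle$, with the contour moved to $\Gamma''$. The integrands are uniformly Lipschitz there by Cauchy's estimates.

Let $\psi$ be a Fekete polynomial of degree $d$ for the compact set $\{1/\lambda:\lambda\notin\Omega_1\}\cup\{0\}$, scaled to have maximum modulus one on that set. Then $|\psi(1/\lambda)|^{1/d}\to e^{g_1(\lambda)}$ locally uniformly in $\Omega_1\setminus\{0\}$ [21, §5.5]. For large $d$, therefore,
$$|\psi(1/\lambda)|\le1\ \text{ on }\Gamma',\qquad|\psi(1/\lambda)|\ge1/\theta\ \text{ on }V.\tag{4.2}$$

For $v=(v_1,\dots,v_\ell)\in\mathbb C^{n\ell}$, define
$$f_v(\lambda)=\sum_i\frac{\alpha_iM(z_i)v_i}{z_i-\lambda},\qquad(T_0v)_i=-\alpha_i\operatorname*{Res}_{\lambda=0}\frac{\psi(1/\lambda)M(\lambda)^{-1}f_v(\lambda)}{z_i-\lambda}.$$
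We have $\|f_v\|\le C\|v\|$ on $\Omega_2$, and $\mathcal C(f_v)=\mathcal Yv$.

The residue involves only the first $d$ Taylor coefficients of $M^{-1}f_v$. Let $T$ be the linear operator obtained by replacing them with the output of Algorithm 1 for exact products. Take $h$ so small that $\|T-T_0\|\le1$. An application of $T$ costs fewer than $d+\ell$ products, and product errors change $Tv$ by at most $C'u\|v\|$.

The residue at $0$ equals the normalized integral over $\Gamma'$ minus that over $\Gamma_0$. We bound the first by (4.2) and evaluate the second by (2.1). This gives
$$T=\mathcal X\Psi\mathcal Y+\Delta,\qquad\Psi=\psi(S_*^{-1}),\qquad\|\Delta\|\le C,\qquad\|\Psi^{-1}\|\le C\theta.\tag{4.3}$$
The last bound comes from $\Psi^{-1}=\langle(zI-S_*)^{-1}/\psi(1/z)\rangle$.

**Lemma 4.1 (Dominant subspace).** *There is $r_0>0$, independent of $d,\ell,h$, such that the following holds for large $d$ and $\ell$. The function $\det(I-zT)$ has exactly $q$ zeros in $|z|\le r_0$, all satisfying $|z|\le C\theta$. On $|z|=r_0$ we have $\|(I-zT)^{-1}\|\le C$. The spectral projector $P$ for the corresponding $q$ eigenvalues of $T$ satisfies*
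$$\|P-\mathcal X\mathcal Y\|\le C(\sqrt\theta+1/\ell).$$

*Proof.* Put $A(z)=(I-z\Delta)^{-1}$. By (4.1) and (4.3), we can choose $r_0$ so that $\|A-I\|\le C|z|$ and $\|\mathcal YA\mathcal X-I\|\le1/2$ for $|z|\le r_0$. With $J(z)=\mathcal YA\mathcal X-z^{-1}\Psi^{-1}$, the Woodbury and Sylvester identities give
$$(I-zT)^{-1}=A-A\mathcal XJ^{-1}\mathcal YA,$$
$$\det(I-zT)=\det(I-z\Delta)\det(-\Psi)\,z^q\det J.$$
For $4\|\Psi^{-1}\|\le|z|\le r_0$ we have $\|J-I\|\le3/4$. This proves the resolvent bound, and the argument principle proves the assertion about zeros.

On $|z|=\sqrt\theta$, both $A$ and $J$ equal $I+O(\sqrt\theta+1/\ell)$. The mean of $(I-zT)^{-1}$ over this circle is $I-P$, which gives the last claim. ∎

**Lemma 4.2 (Starting moments).** *There are constants $b,C_1,C_2$, independent of $d,\ell,h$, such that the following holds for large $d,\ell$ and for $h$ small in terms of them. Using at most*
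$$\frac{\nu(d+\ell)}{\gamma_1d-C_1}\log\sqrt n+C'$$
*products of accuracy $u\le n^{-C'}/C'$, one obtains, with probability at least $1-\beta$, moments that are $\eta_0$-accurate for a $(b/2)$-admissible matrix. Here $\eta_0=C_2(\sqrt\theta+1/\ell)$.*

*Proof.* Let $G\in\mathbb C^{n\ell\times\nu}$ be standard complex Gaussian, and put $B_*=\mathcal YG$.

*Admissibility.* The matrix $B_*$ has the distribution of $DG'$, where $G'$ is a $q\times\nu$ Gaussian matrix and $D=(\mathcal Y\mathcal Y^H)^{1/2}$. By (4.1), $cI\preceq D\preceq CI$. Consider the set of all pairs $(S,D)$ with these bounds on $D$, with $\|S\|\le C$, and with the eigenvalues of $S$ satisfying (A2). For each $q\le p$ this set is compact.

Each left eigenspace of such an $S$ has dimension at most $\nu$. Almost surely, no nonzero vector in it annihilates $DG'$. By the Hautus test, $[DG',SDG',\dots,S^{p-1}DG']$ almost surely has rank $q$.

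The probability that its $q$th singular value is below $t$ tends to zero as $t\to0$, uniformly over the compact set. Otherwise a convergent sequence of counterexamples, with the same $G'$, would contradict dominated convergence. Together with Markov's inequality for $\|DG'\|$, this gives $b$ such that $B_*$ is $(b/2)$-admissible with probability at least $1-\beta/3$.

*Two further events.* The matrix $P-\mathcal X\mathcal Y$ does not depend on $G$ and has rank at most $2p$. By Markov's inequality for squared Frobenius norms, each of the bounds
$$\|(P-\mathcal X\mathcal Y)G\|\le C(\sqrt\theta+1/\ell),\qquad\|G\|\le C\sqrt{n\ell}\tag{4.4}$$
holds with probability at least $1-\beta/3$. Assume that all three events occur.

*Computing $PG$.* Consider
$$x(z)=(I-zT)^{-1}G=\sum_jz^jT^jG.$$
By Lemma 4.1 and $\|T\|\le C'$, its poles in $|z|\le r_0$ lie in a fixed annulus $\hat E=\{1/C'\le|z|\le C\theta\}$. Let $\hat\chi$ be the monic polynomial with the $q$ zeros from that lemma. The maximum principle gives $\|\hat\chi x\|\le C\|G\|$ on the disc. The residues of $x(z)/z$ in $\hat E$ sum to $-PG$.

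Apply Lemma 3.2 to each column of $x$, with $k$ coefficients and a new geometry. Replace $E$ by $\hat E$, the domains by the discs of radii $r_0/2$ and $r_0$, and $V$ by a slightly larger annulus than $\hat E$. The relevant Green function is $\log(r_0/(2|z|))$, so $\gamma_1$ is replaced by $\hat\gamma=\gamma_1d-C_1$.

The computed powers $T^jG$, $j<k$, have errors at most $(C')^ku\|G\|$. The hypothesis of Lemma 3.2 therefore holds if $u\le(C')^{-k}$, after enlarging $C'$. Integrating $-\hat x(z)/z$ over the selected cycles gives a matrix $W$ with
$$\|W-PG\|\le C'e^{-\hat\gamma k}\|G\|.$$
This is at most $1/\ell$ for $k=\lceil(\log\sqrt n+C')/\hat\gamma\rceil$. This choice gives the stated cost and accuracy requirement.

Finally, put $m_j=\mathcal Q_jW$. Then
$$m_j-X_*S_*^jB_*=\mathcal Q_j(W-PG)+\mathcal Q_j(P-\mathcal X\mathcal Y)G+(\mathcal Q_j\mathcal X-X_*S_*^j)B_*,$$
and (4.1) and (4.4) finish the proof. ∎

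From now on $b$ is fixed, and constants may depend on it.

### 4.2. Refinement of an invariant pair

Let $(X,S,B)$ be extracted from $\eta$-accurate moments for a $b$-admissible $B_*$, with $\eta\le c$. A unitary change of basis in $(X_*,S_*,Y,B_*)$ changes neither the exact moments nor admissibility. We may therefore take $Z=I$ in Lemma 2.4.

For small $c$, the resolvents of all matrices on the segment from $S_*$ to $S$ are uniformly bounded on every $\Gamma_i$. Hence each $\Gamma_i$ winds once around every eigenvalue of $S$. Also, $\chi_S(z)=\det(zI-S)$ is bounded away from zero on these cycles. The block residual
$$R=\langle M(z)X(zI-S)^{-1}\rangle$$
vanishes for $(X_*,S_*)$, so $\|R\|\le C\eta$.

Ordinary quadrature for $R$ needs more nodes as the tolerance decreases, while diagonalizing $S$ may be unstable or impossible. The next lemma avoids both difficulties.

**Lemma 4.3 (Residual evaluation).** *Let $r=\lceil p/\delta\rceil$ and $\xi\in(0,1)$. Then $R$ can be computed with error at most $\xi$ from at most $rp^2$ products of accuracy $u\le c\,\xi^{1+\delta}$.*

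*Proof.* Choose a constant $w_0>0$ with $|\chi_S|\ge2w_0$ on $\Gamma_0$. The function
$$\Phi(w)=\Big\langle\frac{M(z)X\operatorname{adj}(zI-S)}{\chi_S(z)-w}\Big\rangle$$
is analytic and bounded by $C$ for $|w|\le w_0$, and $\Phi(0)=R$. The roots of $\chi_S-w$ cannot cross $\Gamma_0$, so they retain winding number one and lie in $V$. If they are simple, then
$$\Phi(w)=\sum_{\chi_S(z)=w}\frac{M(z)X\operatorname{adj}(zI-S)}{\chi_S'(z)},\tag{4.5}$$
which costs $q^2$ products.

Average $\Phi$ over $r$ equally spaced points of $|w|=\rho\le w_0/2$. The result differs from $R$ by at most $C(\rho/w_0)^r$. This is at most $\xi/2$ for $\rho\le\rho_0=c\,\xi^{1/r}$.

Choose $\rho\in[\rho_0/2,\rho_0]$ at distance at least $\rho_0/(4p)$ from the moduli of the at most $p-1$ critical values of $\chi_S$. For $|w|=\rho$,
$$\prod_{\chi_S(z)=w}|\chi_S'(z)|=q^q\prod_{\chi_S'(\zeta)=0}|\chi_S(\zeta)-w|\ge c\rho_0^{q-1}\ge c\,\xi^\delta.$$
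Each factor on the left is at most $C$, so each is at least $c\,\xi^\delta$. Product errors therefore change (4.5) by at most $Cu\xi^{-\delta}\le\xi/2$. ∎

The correction step is a moment form of the residual correction in nonlinear FEAST [5, 11]. Compute $\tilde R$ with $\|\tilde R-R\|\le\theta\eta$, and form the polynomial
$$f(\lambda)=\tilde R\operatorname{adj}(\lambda I-S)B.\tag{4.6}$$
It has only $\nu$ columns, although $R$ has $q$. This is why the leading cost does not depend on the number of eigenvalues. Use Section 3 to compute $\hat x\approx M^{-1}f$, and put
$$m_j^+=XS^jB-\frac1{2\pi i}\oint\frac{z^j\hat x(z)}{\chi_S(z)}\,dz\qquad(0\le j<2p).\tag{4.7}$$
Each column is integrated over its selected cycle.

**Lemma 4.4 (Contraction).** *Let $h$ be small in terms of $d$, and let $u\le h^d$. There is $C_3$, independent of $d,\ell,h$, such that the $m_j^+$ are $C_3\theta\eta$-accurate moments for a matrix $B_*^+$ with $\|B_*^+-B_*\|\le C_3\eta$.*

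*Proof.* Put $F(\lambda)=(M(\lambda)X-R)(\lambda I-S)^{-1}B$. Since $(z^jI-S^j)(zI-S)^{-1}$ is a polynomial, $\langle z^jF\rangle=0$ for every $j\ge0$. All principal parts of $F$ therefore vanish, and $F$ is analytic in $\Omega$. With $B_*^+=\mathcal C(F)$, formula (2.1) gives
$$X_*S_*^jB_*^+=XS^jB-\langle z^jM^{-1}R(zI-S)^{-1}B\rangle.\tag{4.8}$$
The integral is the same over every $\Gamma_i$.

Replacing $R$ by $\tilde R$ changes it by $O(\theta\eta)$. Since $\|f\|\le C\eta$ on $\Omega_2$, replacing $M^{-1}f$ by $\hat x$ also changes it by $O(\theta\eta)$. This proves the first claim.

The right side of (4.8) is $X_*S_*^jB_*+O(\eta)$. Stacking these identities for $j<p$, and using the orthonormal columns of $\mathcal O$, proves the second claim. ∎

## 5. Convergence theory

We now combine the two stages.

**Algorithm 2 (All eigenvalues in $\Omega$).**

1. Compute starting moments as in Lemma 4.2, and set $\eta=\eta_0$.
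2. Extract $(X,S,B)$ as in Lemma 2.4. If $C_b\eta\le\varepsilon$, return $(X,S)$.
3. Compute $\tilde R$ by Lemma 4.3 with $\xi=\theta\eta$.
4. Apply Algorithm 1 and the continuation of Section 3.2 to the columns of (4.6).
5. Replace the moments by (4.7) and $\eta$ by $C_3\theta\eta$. Go to step 2.

If an operation is undefined or the extracted rank exceeds $p$, the algorithm stops and fails.

*Proof of Theorem 2.1(a).* Choose $\gamma_1$ with $\nu/\gamma_1<\nu/\gamma+\delta/2$. This fixes the geometry and the constants $b,C_b,C_1,C_2,C_3$. Assume that the event in Lemma 4.2 occurs.

If $C_3\theta\le1/2$, the successive changes of $B_*$ allowed by Lemma 4.4 sum to at most $2C_3\eta_0$. The map $\mathcal K$ is linear and bounded. Hence there is a constant $c$ such that, for $\eta_0\le c$, the initially $(b/2)$-admissible matrix stays $b$-admissible, and the smallness conditions of Lemma 2.4 and Section 4.2 hold at every step. By induction, the moments after $t$ corrections are $\eta_0(C_3\theta)^t$-accurate. Lemma 2.4 shows that the returned pair is an $\varepsilon$-solution.

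Fix $\ell$ so large that Lemma 4.2 applies and $\eta_0\le c$ for all large $d$. Each correction costs at most $\nu d+rp^2$ products. The total cost is therefore at most
$$\frac{\nu(d+\ell)}{\gamma_1d-C_1}\log\sqrt n+\frac{\nu d+rp^2}{\gamma_1d-\log C_3}\log\frac1\varepsilon+C'.$$
Both coefficients tend to $\nu/\gamma_1$ as $d\to\infty$. Fix $d$ so large that they are at most $\nu/\gamma+\delta$ and all earlier requirements on $d$ hold. Then fix $h$ sufficiently small.

Step 3 is reached only when $\eta>\varepsilon/C_b$, so its tolerance is at least $\theta\varepsilon/C_b$. All requirements on $u$ thus follow from $u\le\min(\varepsilon^{1+\delta},n^{-C'})/C'$. ∎

**Remark 5.1 (Storage).** The algorithm stores $O(1+\log n)$ vectors of length $n$, independently of $\varepsilon$. Apart from the products, it uses only linear combinations and inner products of such vectors.

**Remark 5.2 (Approximate factorization).** In [14] the matrix at the shift may be a coarse approximation. Theorem 2.1(a) remains true if $M(0)=I$ is relaxed to $\|M(0)-I\|\le h^d$, a threshold independent of $n$ and $\varepsilon$. Indeed, $M(0)=I$ was used only in Lemma 3.1. With $N=(M(0)-M(\lambda))/\lambda$, the discrepancy enters (3.2) like a product error of size $h^d$, and changes (3.1) by a factor $I+O(h^d)$. The recurrence with exact products is still linear in $f$.

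## 6. A matching lower bound

We use the rotational simulation idea of [8], also employed in [7, 9]. We keep track of the degree of a determinant, so that neither the factor $\nu$ nor the leading constant is lost.

*Proof of Theorem 2.1(b).* Let $k=\lfloor\nu L/\gamma-C_4\log L\rfloor$, with $C_4$ chosen at the end, and put $m=k+\nu$. For large $L$, both are of order $L$. We may assume that the algorithm makes exactly $k$ products and returns a matrix $\tilde X$ with $\nu$ columns. By averaging, it suffices to treat deterministic algorithms on a random problem.

*The problem.* Choose $\lambda_*\in E$ with $g(\lambda_*)=\gamma$, and put $\zeta_*=1/\lambda_*$. Let $\zeta_0,\dots,\zeta_k$ be Fekete points of $K=\{1/\lambda:\lambda\notin\Omega\}\cup\{0\}$. Their Lagrange polynomials are bounded by one on $K$. The Bernstein–Walsh inequality [21, §5.5] then gives, for every polynomial $D$ of degree at most $k$,
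$$|D(\zeta_*)|\le e^{\gamma k}\max_K|D|\le(k+1)e^{\gamma k}\max_i|D(\zeta_i)|.\tag{6.1}$$

Let $\Lambda$ be diagonal, with $\zeta_*$ repeated $\nu$ times. Fill the remaining entries with the $\zeta_i$, each repeated at least $n'=\lfloor(n-\nu)/(k+1)\rfloor$ times. Put $A=Q\Lambda Q^H$, with $Q$ Haar unitary.

The only eigenvalue of $M(\lambda)=I-\lambda A$ in $\Omega$ is $\lambda_*$, with multiplicity $\nu$. Moreover,
$$|1-\lambda\zeta_i|^{-1}\le1+|\lambda|/\operatorname{dist}(\lambda,\partial\Omega).$$
Thus $M\in\mathcal M_n$ under the hypothesis on $\kappa$. We may answer each query $(\lambda_t,v_t)$ with $Av_t$.

*What the algorithm can generate.* Sample $Q$ as the algorithm runs. At step $t$, reveal first $w_t=Q^Hv_t$ and then $Q\Lambda w_t$. Before this step, $Q$ has been revealed on $\mathcal W=\operatorname{span}\{w_j,\Lambda w_j:j<t\}$. Conditionally on the past, it is a Haar isometry from $\mathcal W^\perp$ to $(Q\mathcal W)^\perp$.

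The component of $w_t$ in $\mathcal W^\perp$, if nonzero, thus has a uniformly distributed direction. We generate this direction by projecting a fresh standard Gaussian vector $g_t$. Treat the columns of $\tilde X$ in the same way, without multiplying them by $A$. We obtain an $n\times m$ standard Gaussian matrix $G=[g_1,\dots,g_m]$ such that $W=[w_1,\dots,w_k]$ satisfies
$$W=GB_1+\Lambda WB_2,\qquad Q^H\tilde X=GB_3+\Lambda WB_4.$$
The coefficient matrices depend on the run, and $B_2\in\mathbb C^{k\times k}$ is strictly upper triangular.

Let $G_*$ and $G_i$ be the row blocks of $G$ belonging to $\zeta_*$ and $\zeta_i$. The corresponding blocks of $Q^H\tilde X$ are $G_*F(\zeta_*)$ and $G_iF(\zeta_i)$, where
$$F(z)=B_3+zB_1(I-zB_2)^{-1}B_4.$$
Since $\det(I-zB_2)=1$,
$$D(z):=\det(G_*F(z))=\det\begin{bmatrix}I-zB_2&-B_4\\zG_*B_1&G_*B_3\end{bmatrix}.$$
Only $k$ columns depend on $z$, and they are affine in $z$. Hence $\deg D\le k$.

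*Consequences of success.* Let $(X,S)$ be a normalized complete pair. Invariance gives $X=AXS$. The only eigenvalue of $S$ is $\lambda_*$ and $A$ is normal, so $AX=\zeta_*X$ and $XS=\lambda_*X$. Thus $X$ is $c_0$ times an orthonormal basis of the eigenspace, where $c_0=(\sum_{j<p}|\lambda_*|^{2j})^{-1/2}$. If $\varepsilon\le c_0/2$, success implies
$$|D(\zeta_*)|\ge(c_0/2)^\nu,\qquad\|G_iF(\zeta_i)\|\le\varepsilon\quad(0\le i\le k).$$

By Markov's inequality, $\|G_*\|\le m$ except with probability $\nu/m$. If $n'/m$ exceeds an absolute constant, then $\sigma_{\min}(G_i)\ge\sqrt{n'}/2$ except with probability $2e^{-cn'}$. This is the standard net estimate [25, §4.6], whose proof is the same over $\mathbb C$. For $n\ge CL^2$, all these bounds hold outside an event of probability $C/L$.

When they hold, success gives $\|F(\zeta_i)\|\le2\varepsilon/\sqrt{n'}$. By (6.1),
$$(c_0/2)^\nu\le(k+1)e^{\gamma k}\big(2m\varepsilon/\sqrt{n'}\big)^\nu.$$
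Since $k\le\nu L/\gamma$, we have $m\le CL$ and $n'\ge cn/L$. It follows that $\gamma k\ge\nu L-C_5\log L$, with $C_5$ independent of $C_4$. For $C_4>C_5/\gamma$ this contradicts the choice of $k$. ∎

## 7. Time-periodic delay-differential equations

Consider the application in [14],
$$\dot y(t)=A(t)y(t)+B(t)y(t-\tau),$$
with $\tau$-periodic integrable coefficients. Let $\Phi(z)$ be the transition matrix over one period of $\dot y=(A(t)+zB(t))y$. A number $\mu\ne0$ is a Floquet multiplier exactly when $z=1/\mu$ is an eigenvalue of the entire function
$$M(z)=I-z\Phi(z).$$
Up to sign, this is the NEP of [14] in the variable $z=e^{-\lambda\tau}$; see also [6, 20]. A product is one ODE solve. Since $M(0)=I$, no factorization is needed.

Suppose that the multipliers of modulus greater than $\rho_0>0$ have moduli in $[\rho_1,\rho_2]$, where $\rho_1>\rho_0$. Take $\Omega=\{|z|<1/\rho_0\}$ and $E=\{1/\rho_2\le|z|\le1/\rho_1\}$. Then $\gamma=\log(\rho_1/\rho_0)$. For any family of spatial discretizations that satisfies (A1)–(A3) with common class data, Theorem 2.1 gives an $\varepsilon$-solution for all these multipliers from
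$$\Big(\frac{\nu}{\log(\rho_1/\rho_0)}+\delta\Big)\log\frac{\sqrt n}{\varepsilon}+C$$
ODE solves, with probability at least $1-\beta$. The method stores neither an $n\times n$ Jacobian approximation nor the history of a solution over a delay interval.

## 8. Conclusions and outlook

Under the assumptions of Theorem 2.1, nonlinear dependence on the eigenvalue does not change the leading number of products. That number is determined by the Green function and the largest cluster size. Derivatives, further factorizations, eigenvector guesses and independence of the eigenvectors are not needed to attain it.

The result is asymptotic, and we have not tested the algorithm numerically. Its parameters depend on the class data, and its constants may be very large when $\delta$ is small. We have analyzed errors in the products, but not rounding errors in the other operations. The lower bound does not cover adjoint products, or fixed $n$ with $\varepsilon\to0$, where superlinear convergence is possible. It remains open whether a method that is given none of the class data can attain (1.1).
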